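# Truncating Restricted Heat Kernels Using a Single Test Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat transport between two submanifolds is described by a restricted Green's kernel. Tauberschmidt et al. (2026) showed that, in dimension $d$, the first $M$ spectral modes of this kernel approximate it uniformly with error $C_{\tau_0}e^{-c\tau_0M^{2/d}}$ at all times $\tau\ge\tau_0$. Their proof starts from the existence, boundary continuity and Gaussian decay of the Neumann heat kernel. We give a shorter proof of the full theorem that assumes none of these. We test the eigenvalue equation against one function, chosen by the mean value theorem, and apply Nash's inequality once. Two integrations of the resulting bound prove the theorem and construct the kernel. Besides the spectral theorem, we quote only the Sobolev embedding and the qualitative continuity of weak solutions of elliptic equations. The constants are explicit and depend on the medium only through its lower ellipticity bound.

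## 1 Introduction

Diffusive systems are often simulated with a small number of decaying modes. When a solid is heated on one surface and measured on another, these modes must be accurate on the two surfaces. Surfaces have zero volume, so a mean-square estimate in the solid gives no such guarantee.

The Green's Observation Operator of Tauberschmidt et al. (2026) is a model of this kind. Its parametrization rests on their Theorem 1, a pointwise truncation bound for Lipschitz domains and measurable diffusivities. They derive it from an Aronson-type Gaussian estimate, which is a substantial result of parabolic theory. The truncation bound itself concerns only eigenvalues and eigenfunctions, and it can be proved directly from the eigenvalue equation.

This paper makes three contributions:

- We bound all low modes at once with a **single test function** (Proposition 1), without heat flow or iteration.
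- We deduce the **full truncation theorem** by two integrations (Theorem 1). The continuous heat kernel is obtained as a conclusion.
- We give **explicit constants** that involve neither the upper ellipticity bound nor any Gaussian constant.

## 2 The truncation bound needs less than existing proofs use

We first fix the setting and then compare the available routes to the theorem.

### 2.1 The restricted kernel is approximated by restricted eigenfunctions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and Lipschitz. Let $\kappa:\Omega\to\mathbb R^{d\times d}$ be measurable and symmetric, with
$$\kappa_-|z|^2\le z^\top\kappa(x)z\le\kappa_+|z|^2,\qquad 0<\kappa_-\le\kappa_+<\infty,$$
for almost every $x$ and all $z$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\|w\|_{H^1}^2=\|w\|_2^2+\|\nabla w\|_2^2$.

The Neumann operator $A=-\nabla\cdot(\kappa\nabla)$ is self-adjoint with compact resolvent. Hence $L^2(\Omega)$ has a real orthonormal basis of eigenfunctions $e_k\in H^1(\Omega)$, with $0=\lambda_1\le\lambda_2\le\cdots\to\infty$ and
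$$\int_\Omega\kappa\nabla e_k\cdot\nabla v=\lambda_k\int_\Omega e_kv\qquad\text{for all }v\in H^1(\Omega).\tag{1}$$
The Green's kernel $G(\cdot,\cdot,\tau)$ is the integral kernel of $e^{-\tau A}$. It has at most one continuous representative on $\overline\Omega\times\overline\Omega$. We will show that this representative exists, and all point values refer to it.

The source and observation submanifolds are given by bi-Lipschitz $C^1$ charts $X_S:U_S\to\overline\Omega$ and $X_O:U_O\to\overline\Omega$ on compact parameter sets. The surface element $J_S=\det(DX_S^\top DX_S)^{1/2}$ is bounded. The restricted kernel and its truncation are
$$
\begin{aligned}
K(\xi,\eta,\tau)&=G\big(X_O(\xi),X_S(\eta),\tau\big)\,J_S(\eta),\\
K_M(\xi,\eta,\tau)&=\sum_{k=1}^Me^{-\lambda_k\tau}e_k(X_O(\xi))\,e_k(X_S(\eta))\,J_S(\eta).
\end{aligned}\tag{2}
$$

### 2.2 Existing routes rely on heat flow or on iteration

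To bound $K-K_M$, one must control both the size of the eigenfunctions and the growth of the eigenvalues. Table 1 lists the ways of doing so that, to our knowledge, apply to measurable coefficients. Each also needs the continuity of the eigenfunctions or a stronger regularity result.

| Route | Size of eigenfunctions | Growth of eigenvalues |
|---|---|---|
| Tauberschmidt et al. (2026) | continuous heat kernel and Gaussian bound | heat trace, from the Gaussian bound |
| Mercer's theorem with Weyl's bound | continuous heat kernel | separate min–max argument |
| Nash (1958), Cheng and Li (1981), Davies (1989) | $L^1$ contraction of heat flow, Nash's inequality along the flow, duality | heat trace |
| Method of Li (1980), Wang and Zhou (2011) | Moser iteration through infinitely many exponents | integration of the resulting bound |
| **This paper** | **one test function** | **integration of the resulting bound** |

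*Table 1: The present proof needs neither an estimate on heat flow nor an iteration.*

## 3 A primer on the two classical inputs

**Sobolev embedding.** There is $S=S(\Omega)$ such that $\|v\|_{d/(d-1)}\le S(\|v\|_1+\|\nabla v\|_1)$ for all $v\in W^{1,1}(\Omega)$ (Adams and Fournier, 2003, Theorem 4.12). We use it through Nash's inequality,
$$\|w\|_2^{d+2}\le N\,\|w\|_{H^1}^d\,\|w\|_1^2\qquad\text{for all }w\in H^1(\Omega),\tag{3}$$
with $N=(3S)^d$. Appendix A.1 recalls the short deduction.

**Continuity of weak solutions.** Let $q\in L^\infty(\Omega)$, and suppose that $u\in H^1(\Omega)$ satisfies $\int_\Omega(\kappa\nabla u\cdot\nabla v+quv)=0$ for all $v\in H^1(\Omega)$. Then $u$ has a representative in $C(\overline\Omega)$. This is the De Giorgi–Nash theorem with Neumann conditions (Nittka, 2011, Proposition 3.6 in the arXiv version). Taking $q=-\lambda_k$ gives
$$e_k\in C(\overline\Omega)\qquad\text{for every }k.\tag{4}$$

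We quote (4) without any estimate, so it carries no information about the dependence on $k$. Tauberschmidt et al. also import their regularity from Nittka, in the stronger form of continuity of the whole heat kernel.

## 4 The single-level argument

The proof has two steps. We bound the sum of squares of the low modes, and then we integrate that bound.

### 4.1 One test function bounds all low modes

**Proposition 1** (Bound on the spectral function, *informal*). *There is $B=B(\Omega)$ such that*
$$\sum_{\lambda_k\le\lambda}e_k(x)^2\le B\,(1+\lambda/\kappa_-)^{d/2}.$$

Appendix A.2 contains the exact statement and its proof. The idea is to take the normalized combination $u$ of low modes whose peak $m$ is highest. Since $Au$ is a combination of the same modes, $|Au|\le\lambda m$. For a cap $w=(u-t)_+$, the eigenvalue equation then bounds $\|w\|_{H^1}$ in terms of $\|w\|_1$. The mean value theorem supplies a level $t$ at which $\|w\|_1$ is bounded in terms of $\|w\|_2$. When both bounds are combined with (3), all norms of $w$ cancel and a bound on $m$ remains.

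### 4.2 Two integrations give exponential convergence

Integrating Proposition 1 in $x$ counts the eigenvalues below $\lambda$. Integrating it in $\lambda$ against an exponential weight bounds the tail of the series.

**Theorem 1** (Approximation of the restricted heat kernel, *informal*). *For $\tau\ge\tau_0>0$, the error $K-K_M$ is $O(e^{-c\tau_0M^{2/d}})$, both uniformly and in $L^2(U_O\times U_S)$. The ratio $c/\kappa_-$ depends only on $\Omega$.*

Appendix A.3 contains the exact statement and its proof. That statement includes every assertion of the full, appendix version of Theorem 1 of Tauberschmidt et al. (2026).

## 5 Related Work

**Truncation of heat kernels.** The theorem reproved here is due to Tauberschmidt et al. (2026). On closed manifolds, related tail estimates appear in Bérard et al. (1994), Portegies (2013) and Dunson et al. (2019). Our integration in $\lambda$ is the standard device used by Bérard et al. and by Judge and Lyons (2017).

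**Bounds on the spectral function.** The inequality in Proposition 1 is known. It follows, with the same independence of $\kappa_+$, from the heat kernel bounds given by Nash's method (Nash, 1958; Cheng and Li, 1981; Davies, 1989). Estimating a whole span of eigenfunctions in order to count eigenvalues goes back to Li (1980). The closest work is that of Wang and Zhou (2011). On closed manifolds, they maximize over such a span, use its invariance under the operator, and build the heat kernel from its series. We take this plan from them. Their estimate comes from Bochner's formula, which requires smoothness, or from Moser iteration. We replace that step by one test function.

**Level-set methods.** Testing with $(u-t)_+$ is the method of De Giorgi (1957) and Stampacchia (1965). Differential inequalities in the level $t$ are also classical (Ladyzhenskaya and Ural'tseva, 1968, Chapter 2), and our mean value step is a condensed form of one. Our contribution is to apply it to the extremal combination of eigenfunctions, where one level already gives the sharp exponent $d/2$.

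## 6 Conclusion

The truncation theorem for restricted heat kernels follows from one estimate on the spectral function, and that estimate follows from one test function. No Gaussian bound or parabolic regularity theory is needed. Since $\kappa_+$ does not enter the constants, the same number of modes achieves a given accuracy for all media with a common lower bound $\kappa_-$.

## References

- R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*, 2nd edition. Academic Press, 2003.
- P. Bérard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4:373–398, 1994.
- S. Y. Cheng and P. Li. Heat kernel estimates and lower bound of eigenvalues. *Comment. Math. Helv.* 56:327–338, 1981.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino* (3) 3:25–43, 1957.
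- D. B. Dunson, H.-T. Wu and N. Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. arXiv:1912.05680, 2019.
- C. Judge and R. Lyons. Upper bounds for the spectral function on homogeneous spaces via volume growth. arXiv:1704.01108, 2017.
- O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.
- P. Li. On the Sobolev constant and the $p$-spectrum of a compact Riemannian manifold. *Ann. Sci. École Norm. Sup.* (4) 13:451–468, 1980.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80:931–954, 1958.
- R. Nittka. Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations* 251:860–880, 2011. arXiv:0906.5285.
- J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. arXiv:1311.7568, 2013.
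- G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15:189–257, 1965.
- J. Tauberschmidt, J. Abijuru, N. Bose, S. Okon, S. Fellenz, M. Kloft, J. Latz and S. J. Vollmer. Learning PDE dynamics between submanifolds using Green's Observation Operators. arXiv:2610.01697, 2026.
- J. Wang and L. Zhou. Gradient estimate for eigenforms of Hodge Laplacian. arXiv:1109.4968, 2011.

## A Proofs and Derivations

The assumptions of Section 2.1 hold throughout this appendix.

### A.1 Nash's inequality

Let $w\in H^1(\Omega)$. Hölder's inequality and the Sobolev embedding for $v=w^2$ give, respectively,
$$\|w\|_2^{d+1}\le\|w\|_1\,\|w\|_{2d/(d-1)}^d,\qquad \|w\|_{2d/(d-1)}^2\le3S\,\|w\|_2\,\|w\|_{H^1}.$$
Squaring the first inequality and inserting the second yields (3).

### A.2 Bound on the spectral function

**Proposition 1** (Bound on the spectral function). *Let $p=2+d/2$ and $B=(p/2)^pN$. For all $\lambda\ge0$ and $x\in\overline\Omega$,*
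$$\sum_{\lambda_k\le\lambda}e_k(x)^2\le B\,(1+\lambda/\kappa_-)^{d/2}.\tag{5}$$

*Proof.* By (4), the finite sum on the left attains its maximum $m^2$, with $m>0$, at some $x_0\in\overline\Omega$. Set
$$u=\frac1m\sum_{\lambda_k\le\lambda}e_k(x_0)\,e_k,\qquad\text{so that}\qquad Au=\frac1m\sum_{\lambda_k\le\lambda}\lambda_k\,e_k(x_0)\,e_k.$$
Then $\|u\|_2=1$ and $u(x_0)=m$. The Cauchy–Schwarz inequality gives $|u|\le m$ and $|Au|\le\lambda m$ on $\overline\Omega$.

We first choose the level. The function $h(t)=\|(u-t)_+\|_2^2$ is differentiable, with $h'(t)=-2\|(u-t)_+\|_1$. It satisfies $h(0)\le1$ and $h(m)=0$, and it is positive for $t<m$ because $u$ is continuous at $x_0$. The mean value theorem for $h^{1/p}$ on $[0,m]$ gives a level $t\in(0,m)$ at which $w=(u-t)_+\ne0$ satisfies
$$\frac2p\,h(t)^{1/p-1}\,\|w\|_1\le\frac1m.$$
Since $2(p-1)=d+2$, this is equivalent to
$$\big(m\|w\|_1\big)^p\le(p/2)^p\,\|w\|_2^{d+2}.\tag{6}$$

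We now test with $w$. It lies in $H^1(\Omega)$, with $\nabla w=\mathbf 1_{\{u>t\}}\nabla u$, so (1) gives
$$\kappa_-\|\nabla w\|_2^2\le\int_\Omega\kappa\nabla u\cdot\nabla w=\int_\Omega(Au)\,w\le\lambda m\|w\|_1.$$
Also $\|w\|_2^2\le m\|w\|_1$, because $0\le w\le m$. Hence
$$\|w\|_{H^1}^2\le(1+\lambda/\kappa_-)\,m\|w\|_1.\tag{7}$$

Applying (6), (3) and (7) in this order, we obtain
$$\big(m\|w\|_1\big)^{2+d/2}\le B\,(1+\lambda/\kappa_-)^{d/2}\,\big(m\|w\|_1\big)^{d/2}\,\|w\|_1^2.$$
After cancellation, $m^2\le B(1+\lambda/\kappa_-)^{d/2}$. $\square$

### A.3 Approximation of the restricted kernel

**Theorem 1** (Approximation of the restricted heat kernel). *The eigenfunctions $e_k$ are continuous on $\overline\Omega$, and $G$ has a continuous representative on $\overline\Omega\times\overline\Omega\times(0,\infty)$. For $\tau_0>0$, put*
$$c=\frac{\kappa_-}{2\,(B|\Omega|)^{2/d}},\qquad C_{\tau_0}=B\,e^{\kappa_-\tau_0/2}\int_0^\infty e^{-r/2}\Big(1+\frac r{\kappa_-\tau_0}\Big)^{d/2}dr.$$
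*Then, for all $M\ge1$, $\tau\ge\tau_0$, $\xi\in U_O$ and $\eta\in U_S$,*
$$|K(\xi,\eta,\tau)-K_M(\xi,\eta,\tau)|\le J_S(\eta)\,C_{\tau_0}\,e^{-c\tau_0M^{2/d}}.\tag{8}$$
*In particular, $K_M(\cdot,\cdot,\tau)\to K(\cdot,\cdot,\tau)$ uniformly on $U_O\times U_S$ for every $\tau>0$, and*
$$\sup_{\tau\ge\tau_0}\|K(\cdot,\cdot,\tau)-K_M(\cdot,\cdot,\tau)\|_{L^2(U_O\times U_S)}\le|U_O|^{1/2}\,\|J_S\|_{L^2(U_S)}\,C_{\tau_0}\,e^{-c\tau_0M^{2/d}}.\tag{9}$$

*Proof.* The continuity of the $e_k$ is (4). Integrating (5) over $\Omega$ with $\lambda=\lambda_{M+1}$ gives $M\le B|\Omega|(1+\lambda_{M+1}/\kappa_-)^{d/2}$, that is,
$$\lambda_{M+1}\ge2cM^{2/d}-\kappa_-.\tag{10}$$

Let $x,y\in\overline\Omega$ and $\tau\ge\tau_0$, so that $e^{-\lambda_k\tau}\le\int_{\tau_0\lambda_k}^\infty e^{-r}\,dr$. Then
$$
\begin{aligned}
\sum_{k>M}e^{-\lambda_k\tau}|e_k(x)e_k(y)|
&\le\int_{\tau_0\lambda_{M+1}}^\infty e^{-r}\sum_{\lambda_k\le r/\tau_0}|e_k(x)e_k(y)|\,dr\\
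&\le B\,e^{-\tau_0\lambda_{M+1}/2}\int_0^\infty e^{-r/2}\Big(1+\frac r{\kappa_-\tau_0}\Big)^{d/2}dr\\
&\le C_{\tau_0}\,e^{-c\tau_0M^{2/d}}.
\end{aligned}\tag{11}
$$
The first line uses Tonelli's theorem, the second uses Cauchy–Schwarz and (5), and the third uses (10).

By (11), the series $\sum_ke^{-\lambda_k\tau}e_k(x)e_k(y)$ converges uniformly on $\overline\Omega\times\overline\Omega\times[\tau_0,\infty)$ for every $\tau_0>0$, so its sum is continuous. The integral operator with this kernel is bounded on $L^2(\Omega)$, and termwise integration shows that it maps each $e_j$ to $e^{-\lambda_j\tau}e_j$. It therefore equals $e^{-\tau A}$, and the sum is the continuous representative of $G$.

Setting $x=X_O(\xi)$ and $y=X_S(\eta)$ in (11) and multiplying by $J_S(\eta)$ gives (8). Uniform convergence follows because $J_S$ is bounded, and (9) follows by taking $L^2$ norms. $\square$
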